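# Optimal mini-batches for SGD with momentum: sharp stability limits, loss asymptotics, benefit from balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velikanov, Kuznedelev and Yarotsky showed that sampling noise limits the effective learning rate $\alpha/(1-\beta)$ of SGD with momentum to a multiple of the batch size $b$. We determine how far this limit can be moved by changing only the distribution of the mini-batch. For least squares with eigenvalues $\lambda_k\asymp k^{-\nu}$, we optimize over all unbiased batches of $b$ points and all constant learning rates and momenta. We prove that 1) for Sobolev-type kernels on tori and spheres the optimal limit has order exactly $b^{(\nu+1)/2}$; 2) every problem obeying a fourth-moment bound admits the order $b(b/\log b)^{(\nu-1)/2}$, and the logarithm cannot be removed; 3) no problem admits more than $b^\nu$, and Gaussian features attain this order. We also find the optimal order of the leading loss coefficient. On tori and spheres it exhibits a transition inside the signal-dominated phase: the last iterate can beat linear batch scaling if and only if the solution has finite norm, while the averaged iterate always can.

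## 1 Introduction

Our subject is mini-batch SGD with a constant learning rate $\alpha$ and a constant momentum $\beta$,

$$\mathbf w_{t+1}=\mathbf w_t-\alpha\nabla L_{B_t}(\mathbf w_t)+\beta(\mathbf w_t-\mathbf w_{t-1}),\qquad \mathbf w_{-1}=\mathbf w_0,\tag{1}$$

applied to a noiseless least squares problem with a power-law spectrum. At late times its speed is governed by the *effective learning rate* $A=\alpha/(1-\beta)$.

Velikanov et al. (2023) analyzed this algorithm under their Spectrally Expressible (SE) approximation of the sampling noise. They found that stability requires $A<2b/\lambda_{\rm crit}$, with $\lambda_{\rm crit}$ determined by the spectrum. In the signal-dominated phase the loss is of order $(At)^{-\zeta}$, so after tuning it depends only on the number $bt$ of processed samples. Recent work confirms this linear law for independent Gaussian samples (Morwani et al., 2026; Wang et al., 2026).

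These results concern batches drawn uniformly at random. The points of a batch can instead be chosen jointly, so that their errors partly cancel. It is not evident that this helps. The residual of SGD moves to ever higher frequencies, where a fixed number of points integrates no better than Monte Carlo, and the resulting noise feeds back into the low frequencies. We ask how much of the linear law survives under the *best possible* batch distribution.

**Outline and main contributions.**

1. We give a **necessary stability condition for an arbitrary batch distribution**, derived from the generating function of the loss without the SE approximation. We complement it with a sufficient condition (Section 3).
2. We find the **sharp stability limits** (Section 4). Gaussian and translation-invariant features are the two basic models for which the SE approximation is exact, and they scale identically under independent sampling. Under optimal sampling they realize the largest and the smallest possible exponents, $\nu$ and $(\nu+1)/2$.
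3. We find the **optimal loss coefficients**, which reveal a **transition at $\zeta=1$** (Section 5).

The table lists the resulting orders in $b$. Every entry has matching upper and lower bounds.

| | Largest stable $A$ | Coefficient of $t^{-\zeta}$, last iterate | Coefficient of $t^{-\zeta}$, averaged iterate |
|---|---|---|---|
| Independent samples | $b$ | $b^{-\zeta}$ | $b^{-\zeta}$ |
| Optimal batches, torus or sphere | $b^{(\nu+1)/2}$ | $b^{-\zeta-(\zeta-1)_+(\nu-1)/2}$ | $b^{-\zeta(\nu+1)/2}$ |
| Optimal batches, Gaussian features | $b^{\nu}$ | $b^{-\zeta\nu}$ | $b^{-\zeta\nu}$ |

Earlier work is reviewed in Appendix A. The proofs are in Appendices B–F.

## 2 The setting and batch designs

Let $x\sim\rho$ and $\boldsymbol\psi(x)=\sum_k\sqrt{\lambda_k}\,\phi_k(x)\mathbf u_k$. Here $\mathbf u_k$ are the orthonormal eigenvectors of the Hessian $\mathbf H=\mathbb E\,\boldsymbol\psi\otimes\boldsymbol\psi$, and the $\phi_k$ are real and orthonormal in $L^2(\rho)$. We write the residual (model minus target) as $f_t=\sum_ka_k(t)\phi_k$, and the mean loss as $L(t)=\frac12\mathbb E\|f_t\|^2$. Throughout,

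$$\lambda_k\asymp k^{-\nu},\qquad a_k(0)^2\asymp k^{-\nu\zeta-1},\qquad \nu>1,\quad\zeta>0,\qquad \sigma:=\tfrac{\nu-1}{2}.\tag{2}$$

The solution is at a finite distance from $\mathbf w_0$ exactly when $\zeta>1$. We give the $a_k(0)$ independent fair signs, so that batches cannot be tailored to the target. Our positive results hold for every fixed choice of signs.

Constants in $\lesssim$, $\asymp$, and those denoted by $c,C$, may depend on the problem but not on $b,\alpha,\beta,t$ or the batch distribution. Statements about orders in $b$ refer to sufficiently large $b$.

**Designs.** A *design of size $b$* is a random measure $\mu=\sum_{i=1}^b\pi_i\delta_{x_i}$ with $\pi_i\ge0$ such that

$$\mathbb E\mu=\rho,\qquad \mathbb E\|\mathbf H(\mu)\|^2<\infty,\qquad\text{where }\mathbf H(\mu)=\textstyle\int\boldsymbol\psi\otimes\boldsymbol\psi\,d\mu .$$

It is *unweighted* if all $\pi_i=1/b$. Each step of (1) uses an independent copy $\mu_t$. Writing $\mu(u)=\int u\,d\mu$, the step is

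$$a_k(t+1)=a_k(t)-\alpha\lambda_k\,\mu_t(\phi_kf_t)+\beta\big(a_k(t)-a_k(t-1)\big).\tag{3}$$

We consider parameters in the convergence region of the noiseless method, $|\beta|<1$ and $0<\alpha\lambda_{\max}<2(1+\beta)$. In particular, negative momenta are allowed. A triple (design, $\alpha,\beta$) is *stable* if $\sup_tL(t)<\infty$. Our main quantity is

$$A_*(b)=\sup\{\alpha/(1-\beta):\ \text{stable triples with a design of size } b\}.$$

**Classes of features.** We use three increasingly strong conditions. In each, $\kappa$ is a fixed positive integer and $n\ge1$ is arbitrary.

- **(M)** $\sum_{k\le n}\|\phi_kf\|^2\le\kappa n\|f\|^2$ for all $f$ in the closed span of the $\phi_k$.
- **(B)** $\sum_{k\le n}\phi_k(x)^2\le\kappa n$ for all $x$.
- **(G)** Condition (B) holds, $\phi_1=1$, and $\phi_k\phi_l\in\operatorname{span}(\phi_1,\dots,\phi_{\kappa n})$ for all $k,l\le n$.

Condition (M) is a one-sided version of the SE relation and holds whenever that relation is exact. It covers *Gaussian features*, for which the $\phi_k$ are the coordinates of a standard Gaussian sequence $x\in\mathbb R^{\mathbb N}$.

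Condition (G) holds for trigonometric functions on $\mathbb T^d$ and for spherical harmonics on $S^d$, ordered by degree. Indeed, degrees add under multiplication, and on the sphere (B) follows from the addition theorem. Thus (G) covers invariant kernels on these spaces with eigenvalues of order $(1+\text{degree})^{-d\nu}$.

## 3 Two stability criteria

Let $v_{kl}=\operatorname{Var}\mu(\phi_k\phi_l)$. For finite sets of indices put $S(I,J)=\sum_{k\in I,\,l\in J}v_{kl}$ and $R(I)=\sum_{k\in I}\lambda_k^{-1}$.

**Proposition 1.** *Every stable triple satisfies, for all finitely supported sequences $y_k\ge0$,*

$$\sum_{k,l}v_{kl}\,y_ky_l\le\frac2A\sum_k\frac{y_k^2}{\lambda_k}.\tag{4}$$

*Consequently, for any nonempty finite sets $I,J$, possibly overlapping,*

$$A\,S(I,J)\le4\sqrt{R(I)R(J)}.\tag{5}$$

For SE noise, in the notation of Velikanov et al. (2023), $v_{kl}=\gamma(1-\tau\delta_{kl})$. Truncations of $y_k=\lambda_k/(\tau\lambda_k+\lambda_{\rm crit})$ then turn (4) into their bound $A\le2/(\gamma\lambda_{\rm crit})$.

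For the converse direction we group the modes into dyadic blocks $D_i=\{k:2^i\le k<2^{i+1}\}$, $i\ge0$. Let $f^{(i)}$ be the component of $f$ in block $D_i$. A design has *noise profile* $e_{ij}\in[0,1]$ if, for all $f$ in the closed span of the $\phi_k$,

$$\sum_{k\in D_i}\operatorname{Var}\mu(\phi_kf)\lesssim\frac{2^i}{b}\sum_je_{ij}\|f^{(j)}\|^2.\tag{6}$$

Under (M), independent samples have profile $e_{ij}\equiv1$. Let $\overline L(t)$ denote the mean loss of the averaged iterate $\frac1t\sum_{s=t}^{2t-1}\mathbf w_s$.

**Proposition 2.** *Let a design have profile $e_{ij}$, and let $h_j\in(0,1]$. Suppose that $e_{ij}$ and $h_j$ do not depend on $j$ for $j\ge j_0$, and that for all $j$*

$$\sum_i4^{-\sigma i}h_ie_{ij}\le\theta h_j,\qquad\sum_i4^{-\sigma i}e_{ij}\le\theta'h_j,\qquad\theta'\lesssim1.\tag{7}$$

*Take $\alpha=\min(1,1/(2\lambda_{\max}))$ and $\beta=1-\alpha/A$, where $1\le A\le cb/\theta$ with $c$ small enough. Then the triple is stable. If $\zeta<2-1/\nu$, then also*

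$$\limsup_{t\to\infty}t^\zeta L(t)\lesssim A^{-\zeta}\Big(1+\frac{\theta'A}{b}\Big),\qquad \overline L(t)\lesssim(At)^{-\zeta}\quad\text{for all }t\ge A^P,\tag{8}$$

*where $P$ depends only on $\nu$ and $\zeta$.*

Both propositions are proved in Appendix C.

## 4 Sharp stability limits

**Theorem 1.** *Assume (2).*

1. *For every problem, $A_*(b)\lesssim b^\nu$. For Gaussian features, $A_*(b)\asymp b^\nu$.*
2. *Under (G), $A_*(b)\asymp b^{(\nu+1)/2}$.*
3. *Under (M), $A_*(b)\gtrsim b\,(b/\log b)^{(\nu-1)/2}$. There is a translation-invariant problem on the group $\{\pm1\}^{\mathbb N}$ that obeys (B) and satisfies the reverse inequality for infinitely many $b$.*
4. *If $\nu<3$ and (B) holds, the lower bounds on $A_*$ in parts 2 and 3 are attained by unweighted designs. For $\nu>3$ this fails in general: there is a problem obeying (B) on which unweighted designs require $A\lesssim b^2$ for infinitely many $b$.*

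The exponent $(\nu+1)/2$ has a simple origin. With independent samples, the loss in block $j$ generates loss in block $i$ with a gain of order $4^{-\sigma i}A/b$. Instability comes from feedback, and the geometric mean of the two gains in the loop $i\to j\to i$ is $2^{-\sigma(i+j)}A/b$. A design can cut this loop by integrating the $2^{i+j}$ corresponding products $\phi_k\phi_l$ almost exactly. With $b$ points it can do so for roughly all $i+j\le\log_2b$, and the remaining loops tolerate $A\approx b^{1+\sigma}$.

Under (G), a rank argument shows that no design can cut the loop between the constant function and the first $O(b)$ modes. Gaussian features escape this obstruction because all their high modes can change sign while the low modes stay fixed. The designs are constructed in Appendix D and the obstructions are proved in Appendix E.

**An explicit optimal design.** On the circle there is an elementary design of optimal order, provided that the batch size itself is randomized.

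**Proposition 3.** *Consider a translation-invariant kernel on the circle with Fourier eigenvalues $\asymp(1+|k|)^{-\nu}$. Let the batch be a uniformly rotated regular $n$-point grid with weights $1/n$, where $n$ is uniform among the integers in $(b/2,b]$. This design admits a stable $A\gtrsim b^{(\nu+1)/2}$. With the fixed size $n=b$, stability requires $A\lesssim b^{\nu/2}$.*

Thus, for $\nu<2$, a grid of fixed size is worse than independent sampling, while a grid of random size is optimal.

## 5 Loss asymptotics in the signal-dominated phase

Define

$$\mathcal C(b)=\inf\limsup_{t\to\infty}t^\zeta L(t),\qquad\overline{\mathcal C}(b)=\inf\limsup_{t\to\infty}t^\zeta\overline L(t),$$

with the infima taken over stable triples with designs of size $b$. These are the optimized counterparts of the coefficient $C_{\rm signal}$ of Velikanov et al. (2023). Linear batch scaling corresponds to the order $b^{-\zeta}$.

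**Theorem 2.** *Assume (2) with $\zeta<2-1/\nu$.*

1. *Under (G), $\overline{\mathcal C}(b)\asymp b^{-\zeta(\nu+1)/2}$ and*
$$\mathcal C(b)\asymp\begin{cases}b^{-\zeta},&\zeta\le1,\\ b^{-\zeta-(\zeta-1)(\nu-1)/2},&\zeta>1.\end{cases}$$
2. *For Gaussian features, $\mathcal C(b)\asymp\overline{\mathcal C}(b)\asymp b^{-\nu\zeta}$.*
3. *Under (M) there is $\varepsilon>0$ such that, for every large budget $N$, some stable triple attains $\overline L(t)\lesssim N^{-\zeta-\varepsilon}$ with $2bt\le N$. With independent samples, every stable triple has $\overline L(t)\gtrsim N^{-\zeta}$ within this budget.*

The transition at $\zeta=1$ arises as follows. Under (G), the unlearned high modes excite the leading mode with a gain of order at least $A/b$, whatever the design. This transfer need not cause instability, but it makes the loss coefficient at least of order $A^{-\zeta}(1+A/b)$. Increasing $A$ beyond $b$ reduces this expression only if $\zeta>1$. Averaging removes the excitation, so it benefits from the whole enlarged stability region.

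## 6 Discussion

For independent samples, the order of the stability limit is insensitive to the non-spectral details of the features. For optimal batches these details decide the exponent, and under (M) the extreme values are $(\nu+1)/2$ and $\nu$. The gain requires momentum close to one, since at $\beta=0$ no design permits $A>2/\lambda_{\max}$.

Our accounting includes only the samples whose gradients are evaluated. The general constructions also use the leading eigenfunctions and a polynomially larger pool of unlabeled inputs, so they need not reduce the running time. Proposition 3 needs neither. We have not optimized $\varepsilon$ in Theorem 2, and the lower bounds do not cover time-dependent hyperparameters, dependence between successive batches, or batches chosen using the current iterate.

## References

- A. Andreyev, A. Ananthkumar, M. Walden, T. Poggio, P. Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.
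- N. S. Bakhvalov. An estimate of the mean remainder term in quadrature formulae. *Zh. Vychisl. Mat. Mat. Fiz.*, 1961.
- N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
- R. Bardenet, S. Ghosh, M. Lin. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. arXiv:2112.06007, 2021.
- J.-C. Deville, Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- R. Dwivedi, L. Mackey. Kernel thinning. *JMLR*, 2024.
- D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.
- C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
- P. Kritzer, F. Kuo, D. Nuyens, M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory*, 2019.
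- S. Ma, R. Bassily, M. Belkin. The power of interpolation. *ICML*, 2018.
- D. Morwani, A. Meterez, P. Nair, S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
- R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.
- M. Velikanov, D. Kuznedelev, D. Yarotsky. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. *ICLR*, 2023. arXiv:2206.11124.
- J.-N. Wang, Z. Huang, K. Li, Z. Wang, L. Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.
- D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
- D. Yarotsky, M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. *ICLR*, 2025.
- C. Zhang, H. Kjellström, S. Mandt. Determinantal point processes for mini-batch diversification. arXiv:1705.00607, 2017.

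## A Related work

**Stability and batch size.** Linear scaling under interpolation goes back to Ma et al. (2018). Mulayoff and Michaeli (2024) give the exact mean-square threshold without momentum, and Andreyev et al. (2026) study thresholds with momentum. For independent Gaussian samples, Wang et al. (2026) obtain the critical rate $\alpha\asymp\min(1,b(1-\beta))$, and Morwani et al. (2026) show that algorithm (1) does not improve the compute efficiency of SGD. Our use of the loss generating function follows Velikanov et al. (2023). The renewal argument in Appendix C.2 is a matrix version of one in Yarotsky and Velikanov (2025).

**Changing the update rule.** The linear limit can also be avoided by leaving the class (1). Nesterov momentum admits $A\asymp b^\nu$ with independent Gaussian samples (Wang et al., 2026), and methods with additional memory parameters accelerate at a fixed batch size (Yarotsky and Velikanov, 2025; Yarotsky, 2025; Ferbach et al., 2025). We do not claim better budget exponents than these methods. Theorem 1 shows that sampling alone brings (1) to the order $b^\nu$ for Gaussian features and cannot do so on a torus or a sphere.

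**Structured batches.** Determinantal mini-batches were proposed by Zhang et al. (2017). Bardenet et al. (2021) obtain gradient variance of order $b^{-1-1/d}$ under Lipschitz assumptions. Such bounds do not determine stability, which involves residuals of arbitrarily high frequency. We know of no earlier determination of the power-law stability exponent optimized over all batch distributions.

**Quadrature and discrepancy.** Our sampling tools are adapted from known ones. Lemma 2 combines the cube method (Deville and Tillé, 2004) with sub-isotropic rounding (Bansal, 2019). Lemma 3 combines repeated halving, as in Dwivedi and Mackey (2024), with the augmented vectors of Harshaw et al. (2024). Randomizing the size of a lattice to gain a factor $b^{-1/2}$ in integration error is due to Bakhvalov (1961); see also Kritzer et al. (2019). Our contribution is the choice of what to balance, the resulting analysis of the dynamics, and the matching obstructions.

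## B Propagators

Let $r_1,r_2$, with $|r_1|\ge|r_2|$, be the roots of $r^2-(1+\beta-\alpha\lambda)r+\beta$. In our parameter region both lie in the open unit disk. For $t\ge1$ put

$$g_t(\lambda)=\alpha\sum_{j=0}^{t-1}r_1^{t-1-j}r_2^j,\qquad p_t(\lambda)=1-\lambda\sum_{s=1}^tg_s(\lambda)=r_1^t+r_2(1-r_1)\frac{g_t(\lambda)}\alpha ,$$

and put $g_t=0$, $p_t=1$ for $t\le0$. The noise terms $\xi_k(s)=\mu_s(\phi_kf_s)-a_k(s)$ have zero conditional mean, and (3) is solved by

$$a_k(t)=p_t(\lambda_k)a_k(0)-\lambda_k\sum_{s<t}g_{t-s}(\lambda_k)\xi_k(s).\tag{9}$$

**Lemma 1.**

*(a) For $0<z<1$, the function $G_z(\lambda,\lambda')=\sum_{t\ge1}z^tg_t(\lambda)g_t(\lambda')$ is positive and bounded on $(0,\lambda_{\max}]^2$. Moreover, $G_1(\lambda,\lambda)\ge A/(2\lambda)$.*

*(b) If $t\ge1$ and $A\lambda t\le1/32$, then $p_s(\lambda)\ge1/2$ for all $s\le t$.*

*(c) If $\beta\ge0$ and $\alpha\lambda\le1/2$, then with $\omega=\min(A\lambda,1-\beta)$,*

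$$p_t^2\lesssim e^{-\omega t/2},\qquad\lambda^2g_t^2\lesssim A\lambda\,\omega\,e^{-\omega t/2}.$$

*Proof.* (a) Summing geometric series gives

$$G_z(\lambda,\lambda')=\frac{\alpha^2z(1-\beta^2z^2)}{\prod_{i,j=1}^2(1-zr_ir_j')}.$$

The real factors in the denominator are positive, and the others form conjugate pairs. Each has modulus at least $1-z$. At $z=1$ and $\lambda'=\lambda$ the formula equals $A(1+\beta)/(\lambda(2+2\beta-\alpha\lambda))\ge A/(2\lambda)$.

(b) Here $\alpha\lambda\le2A\lambda\le1/16$. If $\beta\ge0$, then $|r_2|\le\sqrt\beta$, so $|g_s|\le\alpha/(1-\sqrt\beta)\le2A$. If $\beta<0$, then $|r_1-r_2|^2=(1+\beta-\alpha\lambda)^2+4|\beta|\ge1/16$, so $|g_s|\le8\alpha\le16A$. In both cases $|1-p_s|\le16A\lambda s$.

(c) If the roots are real, then $\beta\le r_2\le r_1<1$ and $1-r_1=\alpha\lambda/(1-r_2)\ge A\lambda$. Otherwise $|r_1|=\sqrt\beta$. Hence $\varrho=\max(|r_1|,\beta^{1/4})\le e^{-\omega/4}$. Since $|r_2|\le\varrho\beta^{1/4}$,

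$$|g_t|\le\frac{\alpha\varrho^{t-1}}{1-\beta^{1/4}}\le4A\varrho^{t-1}.$$

This proves the bound on $g_t$ when $A\lambda\le2(1-\beta)$. In the opposite case $\alpha\lambda>2(1-\beta)^2$, so the roots are complex and

$$|r_1-r_2|^2=2(1+\beta)\alpha\lambda-\alpha^2\lambda^2-(1-\beta)^2\ge\alpha\lambda .$$

Then $\lambda^2g_t^2\le4\alpha\lambda\beta^t=4A\lambda(1-\beta)\beta^t$, as required.

For real roots, $|p_t|\le r_1^t(1+t(1-r_1))\lesssim e^{-\omega t/2}$. For complex roots, $|1-r_1|^2=\alpha\lambda$, so $p_t^2\le2\beta^t+2\lambda g_t^2/\alpha\lesssim e^{-\omega t/2}$, using $A\omega\le\alpha$. ∎

## C Proofs of the stability criteria

### C.1 Proposition 1

Let $y\neq0$. Set all but finitely many $a_k(0)$ to zero, keeping those in the support of $y$. By linearity, the symmetry of the signs and the parallelogram identity, this does not increase $L(t)$.

Let $\mathbf C_t$ be the second moment of the parameter error for the truncated target. Then $\mathbf C_0$ is diagonal and

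$$\mathbf C_t=p_t(\mathbf H)\mathbf C_0p_t(\mathbf H)+\sum_{s<t}g_{t-s}(\mathbf H)\,\Sigma(\mathbf C_s)\,g_{t-s}(\mathbf H),\tag{10}$$

where $\Sigma(\mathbf C)=\mathbb E[(\mathbf H(\mu)-\mathbf H)\mathbf C(\mathbf H(\mu)-\mathbf H)]$.

Fix $z\in(0,1)$ and let $\mathcal G(\mathbf C)=\sum_{t\ge1}z^tg_t(\mathbf H)\mathbf Cg_t(\mathbf H)$. Both $\Sigma$ and $\mathcal G$ preserve positive semidefiniteness, and both are bounded self-adjoint maps on the space of symmetric Hilbert–Schmidt operators. The map $\mathcal G$ multiplies entry $(k,l)$ by $G_z(\lambda_k,\lambda_l)>0$, so it has a self-adjoint square root.

Iterating (10) and rearranging nonnegative terms, we get

$$\sum_{n\ge0}\operatorname{Tr}\big[\mathbf H(\mathcal G\Sigma)^n\mathbf C_0\big]\le2\sum_tz^tL(t)<\infty .$$

Put $\mathbf Q=\operatorname{diag}(y_k/\lambda_k)$, and let $\mathbf X$ be the diagonal operator with $\mathcal G\mathbf X=\mathbf Q$. Both have finite rank, so $\mathbf C_0\succeq\epsilon\mathbf Q$ and $\mathbf H\succeq\epsilon\mathbf X$ for some $\epsilon>0$. Therefore the numbers

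$$m_n=\operatorname{Tr}[\mathbf X(\mathcal G\Sigma)^n\mathbf Q]=\big\langle\mathcal G^{1/2}\mathbf X,\ (\mathcal G^{1/2}\Sigma\mathcal G^{1/2})^n\,\mathcal G^{1/2}\mathbf X\big\rangle$$

tend to zero. By the spectral theorem they are the moments of a positive measure on $\mathbb R$, and Jensen's inequality gives $m_{2n}\ge m_0(m_1/m_0)^{2n}$. Thus $m_1<m_0$, which reads

$$\sum_{k,l}v_{kl}y_ky_l<\sum_k\frac{y_k^2}{\lambda_k^2\,G_z(\lambda_k,\lambda_k)}.$$

Letting $z\to1$ and applying Lemma 1(a) proves (4).

For $y=\mathbf 1_I/\sqrt{R(I)}+\mathbf 1_J/\sqrt{R(J)}$, the left side of (4) is at least $2S(I,J)/\sqrt{R(I)R(J)}$ and the right side is at most $8/A$. This proves (5). ∎

### C.2 Proposition 2

Define $Y(t)\in\mathbb R^{j_0+1}$ by $Y_j(t)=\mathbb E\|f_t^{(j)}\|^2$ for $j<j_0$, with the last coordinate collecting all blocks $j\ge j_0$. Define $V(t)$ in the same way for the noiseless trajectory. Vector inequalities, maxima and upper limits are taken coordinatewise, and $|\cdot|$ is the sum of the coordinates.

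By (9), orthogonality of martingale differences, (6) and Lemma 1(c), each $Y(t)$ is finite and

$$Y(t)\le V(t)+\sum_{s<t}U(t-s)Y(s),\qquad U_{ij}(t)=C\frac Ab\,4^{-\sigma i}e_{ij}\,\omega_ie^{-c\omega_it}.\tag{11}$$

Here $\omega_i=\min(A2^{-\nu i},1-\beta)$, and the rows $i\ge j_0$ are summed into the last row. Since $1-\beta\asymp1/A$, Lemma 1(c) and (2) also give

$$|V(t)|\lesssim e^{-ct/A}+(1+At)^{-\zeta}\lesssim A^\zeta(1+t)^{-\zeta}.\tag{12}$$

Let $M=\sum_{t\ge1}U(t)$. By (7) and the restriction on $A$, we have $h^TM\le\frac12h^T$ and $\mathbf 1^TM\lesssim(\theta'A/b)\,h^T$. If finite nonnegative vectors satisfy $Z\le W+MZ$, the first inequality gives $h^TZ\le2|W|$. The second then gives

$$|Z|\lesssim(1+\theta'A/b)\,|W|.\tag{13}$$

**Stability.** Apply (13) to $Z=\max_{t\le T}Y(t)$ and $W=\sup_tV(t)\lesssim Y(0)$.

**The last iterate.** In this paragraph $b$ and $A$ are fixed, and the $O$ and $o$ terms may depend on them. From (11), $U(t)=O(t^{-2+1/\nu})$. Since $2-1/\nu>\max(1,\zeta)$, there is $\delta=\delta(\nu,\zeta)>0$ such that

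$$t^{-2+1/\nu}\sum_{s<2t}(1+s)^{-\zeta}\lesssim t^{-\zeta-\delta}.\tag{14}$$

Put $Z(T)=\max_{t\le T}(1+t)^\zeta Y(t)$ and split the sum in (11) at $s=(1-\epsilon)t$. By (14), for $t\le T$,

$$(1+t)^\zeta Y(t)\le(1+t)^\zeta V(t)+(1-\epsilon)^{-\zeta}MZ(T)+o(1)\,|Z(T)|\,\mathbf 1,$$

where $o(1)\to0$ as $t\to\infty$, independently of $T$. Choose $\epsilon$ with $(1-\epsilon)^{-\zeta}\le3/2$. Maximize over $t$, treating a finite initial segment separately, and multiply by $h^T$. This gives $h^TZ(T)\le O(1)+\frac78h^TZ(T)$.

Hence $Z=\limsup t^\zeta Y(t)$ is finite. The same splitting, followed by $\epsilon\to0$, now yields $Z\le W+MZ$ with $W=\limsup t^\zeta V(t)$. Only the last coordinate of $W$ is nonzero, and it is $\lesssim A^{-\zeta}$ by (12). The first bound in (8) follows from (13).

**The averaged iterate.** Average (9) over the times $t,\dots,2t-1$. The coefficient of $\xi_k(s)$ becomes $(p_{2t-1-s}-p_{t-1-s})/t$, whose modulus is $\lesssim\min(1/t,A\lambda_k)$ by Lemma 1(c). By (6) with $e_{ij}\le1$, the noise contribution to $\overline L(t)$ is at most a constant times

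$$\frac1b\sum_i2^i\min(t^{-1},A2^{-\nu i})^2\sum_{s<2t}L(s)\ \lesssim\ \frac{(At)^{1/\nu}}{bt^2}\sum_{s<2t}L(s).$$

Apply (13) to $Z=\sum_{s<2t}Y(s)$ and $W=\sum_{s<2t}V(s)$. By (12) and (14), the contribution is $\lesssim A^{1/\nu+1+\zeta}t^{-\zeta-\delta}\le A^3t^{-\zeta-\delta}$. The signal contribution is $\lesssim e^{-ct/A}+(At)^{-\zeta}$. Both are $\lesssim(At)^{-\zeta}$ for $t\ge A^P$ with $P=\max(2,5/\delta)$. ∎

## D Construction of the designs

### D.1 The required noise profile

Fix $q>\sigma$. For an integer $n\ge1$ consider

$$e_{ij}=\min\big(1,2^{q(i+j-n)}\big),\qquad h_j=\min\big(1,2^{\sigma(j-n)}\big),\qquad j_0=n.\tag{15}$$

Splitting the sum at $i=\max(n-j,0)$ gives $\sum_i2^{-\sigma i}e_{ij}\lesssim h_j$. Since $h_i\le2^{\sigma(i-n)}$, condition (7) holds with $\theta\asymp2^{-\sigma n}$ and $\theta'\asymp1$.

By Proposition 2, profile (15) therefore allows $A\asymp b\,2^{\sigma n}$. For the positive statements in parts 2–4 of Theorem 1, we must realize it with $2^n\asymp b/\log b$ in general and with $2^n\asymp b$ under (G).

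The designs in D.2 and D.3 are probability measures. Their moment condition follows from Jensen's inequality, because (M) implies $\mathbb E\|\boldsymbol\psi\|^4<\infty$.

### D.2 Weighted designs

**Lemma 2.** *Let $F\subset L^2(\rho)$ be a subspace containing the constants, with $\dim F\le b/4$, and let $N\ge b$. There is a design of size $b$ and total mass one such that, for all $u\in L^2(\rho)$,*

$$\operatorname{Var}\mu(u)\le\frac{\|u\|^2}N+\frac4b\operatorname{dist}(u,F)^2 .$$

*Proof.* Draw $x_1,\dots,x_N$ independently from $\rho$ and condition on them. We run a martingale $z\in[0,1]^N$ starting from $z_i=b/(2N)$. Suppose that $m>b/2$ coordinates lie strictly between 0 and 1. Let $E$ be the space of vectors $\eta$ supported on these coordinates with $\sum_i\eta_iu(x_i)=0$ for all $u\in F$. Then $\dim E>m/2$.

We claim that some $m\times m$ matrix $K\succeq0$ of unit trace, with range in $E$, satisfies $K\preceq2\operatorname{diag}K$. By the minimax theorem and continuity, it suffices to find, for each $Y\succ0$, a nonzero $\eta\in E$ with $\eta^TY\eta\le2\eta^T(\operatorname{diag}Y)\eta$. The matrix $(\operatorname{diag}Y)^{-1/2}Y(\operatorname{diag}Y)^{-1/2}$ has trace $m$, so at most $m/2$ of its eigenvalues exceed 2. The required inequality thus holds on a subspace of dimension at least $m/2$, which meets $E$ nontrivially. This proves the claim.

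Write $K=\frac1m\sum_{j=1}^m\eta_j\eta_j^T$ with $\eta_j\in E$. Add to $z$ a uniformly chosen one of the $2m$ vectors $\pm\epsilon\eta_j$, where $\epsilon$ is the largest number keeping every outcome in the cube. With probability at least $1/(2N)$ another coordinate reaches 0 or 1. Hence almost surely we reach a state with at most $b/2$ fractional coordinates, and there we stop.

The sum $\sum z_i=b/2$ is preserved, so at most $b$ coordinates are nonzero. Summing the covariances of the increments gives

$$\operatorname{Cov}z\preceq2\operatorname{diag}\operatorname{Cov}z\preceq(b/N)\,\mathbf I,$$

since $\operatorname{Var}z_i\le\mathbb Ez_i$.

Set $\mu=\frac2b\sum z_i\delta_{x_i}$. Its conditional mean is the empirical measure of the pool, and the two measures agree on $F$. For any $u_0\in F$, the conditional variance of $\mu(u)$ is therefore at most $\frac4{bN}\sum_i(u-u_0)(x_i)^2$. The law of total variance completes the proof. ∎

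Let $F$ be spanned by 1 and the products $\phi_k\phi_l$ with $k\in D_i$, $l\in D_j$, $i+j\le n$. Its dimension is $O(n2^n)$ in general and $O(2^n)$ under (G). We can thus choose $n$ as required in D.1.

Take $N\ge b2^{qn}$. For $k\in D_i$, approximate $u=\phi_kf$ by

$$u_0=\phi_k\sum_{j\le n-i}f^{(j)}\in F.\tag{16}$$

Lemma 2 and (M) give

$$\sum_{k\in D_i}\operatorname{Var}\mu(\phi_kf)\lesssim\frac{2^i}b\Big(2^{-qn}\|f\|^2+\sum_{j>n-i}\|f^{(j)}\|^2\Big),$$

which implies profile (15).

### D.3 Unweighted designs

We use the following consequence of the main theorem of Bansal et al. (2018). For any Euclidean vectors $\mathbf v_1,\dots,\mathbf v_m$ of norm at most one, there are random signs $\epsilon_i$ with $\mathbb E\langle\mathbf y,\sum\epsilon_i\mathbf v_i\rangle^2\le C\|\mathbf y\|^2$ for all $\mathbf y$, where $C$ is absolute. A global random sign makes them centered.

**Lemma 3.** *Let $\Phi$ map the inputs into a Euclidean unit ball, and let $N/b$ be a power of two. There is an unweighted design of size $b$ such that, for all $u\in L^2(\rho)$ and all $\mathbf y$,*

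$$\operatorname{Var}\mu(u)\lesssim\frac{\|u\|^2}N+\frac{\|u-\langle\mathbf y,\Phi\rangle\|^2}b+\frac{\|\mathbf y\|^2}{b^2}.$$

*Proof.* Start from $N$ independent points and halve them repeatedly. Given $2m$ points, form pairs $(x_i,x_i')$ and choose signs for the vectors $(\mathbf e_i,\Phi(x_i)-\Phi(x_i'))/\sqrt5$, where $\mathbf e_i$ is the standard basis of $\mathbb R^m$. Keep $x_i$ if $\epsilon_i=1$ and $x_i'$ otherwise.

The successive empirical measures form a martingale with mean $\rho$. In one step the integral of $u$ changes by $\frac1{2m}\sum\epsilon_i(u(x_i)-u(x_i'))$. With $w=u-\langle\mathbf y,\Phi\rangle$, the second moment of this change is at most a constant times

$$\frac1{m^2}\Big(\mathbb E\sum_i\big(w(x_i)-w(x_i')\big)^2+\|\mathbf y\|^2\Big)\le\frac{4\|w\|^2}m+\frac{\|\mathbf y\|^2}{m^2}.$$

Sum over $m=b,2b,4b,\dots$ and add the variance of the initial pool. ∎

Now let $\nu<3$, so that we can choose $\sigma<q<q'<1$. We again take $N\ge b2^{qn}$ and use the approximation (16).

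Under (B), let $2^n\asymp b/\log b$. Give $\Phi$ the coordinates $\phi_k\phi_l/\sqrt{Cb\,e_{ij}}$ for $k\in D_i$, $l\in D_j$, $i+j\le n$. Since $\sum_{i+j\le n}2^{i+j}/e_{ij}\lesssim n2^n$, we have $\|\Phi(x)\|\le1$ for large $C$. The function (16) equals $\langle\mathbf y,\Phi\rangle$ with $\|\mathbf y\|^2\lesssim b\sum_je_{ij}\|f^{(j)}\|^2$. Lemma 3, summed over $k\in D_i$, gives profile (15).

Under (G), let $2^n\asymp b$. Give $\Phi$ the coordinates $(2^n/l)^{q'/2}\phi_l/\sqrt{Cb}$ for $l\le\kappa2^{n+1}$. Again $\|\Phi(x)\|\le1$ by (B). For $k\in D_i$ and $j\le n-i$, the function $\phi_kf^{(j)}$ lies in the span of the first $\kappa2^{i+j+1}$ eigenfunctions. Its coefficient vector with respect to $\Phi$ therefore has squared norm $\lesssim b\,2^{q'(i+j-n)}\|\phi_kf^{(j)}\|^2$. Since $q'>q$, Cauchy–Schwarz over $j$ shows that (16) is represented with $\|\mathbf y\|^2\lesssim b\sum_je_{ij}\|\phi_kf^{(j)}\|^2$. Summing over $k\in D_i$ gives profile (15).

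### D.4 Gaussian features

Let $m=2^{j_0}-1$ be the largest number of this form with $2m\le b$. Draw independently a Haar-distributed orthonormal basis $\mathbf o_1,\dots,\mathbf o_m$ of $\mathbb R^m$, a radius with $r^2\sim\chi^2_{m+2}$, and standard Gaussian sequences $\mathbf z_1,\dots,\mathbf z_m$ indexed by $k>m$. The batch consists of the $2m$ points $(r\mathbf o_i,\pm\mathbf z_i)$, each with weight $1/(2r^2)$.

Multiplying the $\chi^2_{m+2}$ density by $m/r^2$ gives the $\chi^2_m$ density, so $\mathbb E\mu=\rho$. Also $\mathbb E(m/r^2)^2=m/(m-2)$, which gives the moment condition.

Let $f=\sum a_l\phi_l$. For $k\le m$ we have $\mu(\phi_kf)=a_k$ exactly. For $k>m$,

$$\mu(\phi_kf)=\frac1{r^2}\sum_{i\le m}z_{ik}\sum_{l>m}z_{il}a_l,\qquad\operatorname{Var}\mu(\phi_kf)=\frac{3a_k^2+\sum_{l>m}a_l^2}{m-2}.$$

The profile is thus $e_{ij}=\mathbf 1_{\{i,j\ge j_0\}}$. With $h\equiv1$, condition (7) holds for $\theta=\theta'\asymp b^{1-\nu}$, and Proposition 2 allows $A\asymp b^\nu$.

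### D.5 Proof of Proposition 3

Use the complex Fourier basis, indexed by $k\in\mathbb Z$. For a grid rotated by $s$, the noise in mode $k$ is $\sum_{l\ne k,\ n\mid l-k}a_le^{\mathrm i(l-k)s}$. Its variance is $\sum_lP_{kl}|a_l|^2$, where $P_{kl}=\mathbb P(n\mid k-l)$ for $k\ne l$ and $P_{kk}=0$.

Let $\mathbf N=(\sqrt{\lambda_k\lambda_l}\,P_{kl})$, and let $n'$ be an independent copy of $n$. We have $\sum_k\lambda_k\lambda_{k+j}\lesssim(1+|j|)^{-\nu}$ and $\mathbb P(d\mid n)\le2/d$. Hence

$$\|\mathbf N\|_{\rm HS}^2\lesssim\mathbb E\operatorname{lcm}(n,n')^{-\nu}\lesssim b^{-2\nu}\,\mathbb E\gcd(n,n')^\nu\lesssim b^{-2\nu}\sum_{d\le b}d^{\nu-2}\lesssim b^{-\nu-1}.$$

Choose $\alpha,\beta$ as in Proposition 2. Let $Z_k$ be the maximum over $t\le T$ of the second moment of the noise term in (9). Lemma 1(c) gives

$$Z_k\lesssim A\lambda_k\Big(L(0)+\sum_lP_{kl}Z_l\Big).$$

Since $P_{kl}\le1$, induction on $T$ shows that the vector $\mathbf y=(Z_k/\sqrt{\lambda_k})$ lies in $\ell^2$. Then $\|\mathbf y\|\lesssim A+A\|\mathbf N\|\|\mathbf y\|$. For $A\le cb^{(\nu+1)/2}$ this bounds $\|\mathbf y\|$, and hence $\sum Z_k\le\sqrt{\operatorname{Tr}\mathbf H}\,\|\mathbf y\|$, uniformly in $T$.

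For the fixed size $n=b$, the integral of $\sqrt2\cos bx$ has variance one. Applying (5) to this mode and the constant mode gives $A\lesssim b^{\nu/2}$. ∎

## E Obstructions

We now prove the negative statements of Theorem 1. Write $[n]=\{1,\dots,n\}$ and note that $R([n])\lesssim n^{\nu+1}$.

**Arbitrary features.** The matrix $\boldsymbol\Gamma=(\mu(\phi_k\phi_l))_{k,l\le n}$ has mean $\mathbf I$ and rank at most $b$. Thus $\|\boldsymbol\Gamma\|_F^2\ge(\operatorname{Tr}\boldsymbol\Gamma)^2/b$, and

$$S([n],[n])=\mathbb E\|\boldsymbol\Gamma-\mathbf I\|_F^2\ge n^2/b-n.\tag{17}$$

With $n=2b$, (5) gives $A\lesssim b^\nu$.

For $b$ independent samples, apply (17) to a single sample with $n=2$ and divide the variances by $b$. This gives $S([2],[2])\ge2/b$, and hence $A\lesssim b$.

**Condition (G).** Put $u=\sum_{j\le\kappa n}(\mu(\phi_j)-\delta_{1j})\phi_j$. For $k,l\le n$ the product condition gives $\Gamma_{kl}-\delta_{kl}=\langle\phi_l,\phi_ku\rangle$. By Bessel's inequality and (B),

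$$\|\boldsymbol\Gamma-\mathbf I\|_F^2\le\sum_{k\le n}\|\phi_ku\|^2\le\kappa n\|u\|^2 .$$

Taking expectations and using (17), we get

$$S(\{1\},[\kappa n])\ge(n/b-1)/\kappa.\tag{18}$$

With $n=2b$, (5) gives $A\lesssim b^{(\nu+1)/2}$.

**Necessity of the logarithm.** Let $\rho$ be uniform on $\{\pm1\}^{\mathbb N}$. Its characters $\chi_\gamma$ are indexed by a vector space over $\mathbb F_2$ with countably many generators. We choose the $\phi_k$ to be distinct characters, so that (B) holds and the kernel is translation invariant.

For each $n=4,16,64,\dots$ use fresh generators to form a space $W$ of dimension $n$, a space $T$ with $n/4$ elements, and $n/4$ further independent vectors $d_i$. Here $n/4\le i<n/2$, and we list the elements of $T$ as $t_i$ over the same range. For each $i$, split $W=W_i\oplus W_i'$ with $\dim W_i=i$ and put

$$I_i=d_i+W_i,\qquad J_i=d_i+t_i+W_i'.$$

Place the characters of $I_i$ in block $D_i$ and those of $J_i\setminus I_i$ in block $D_{n-i}$. No block or character is assigned twice, even across different $n$. Fill the remaining indices with generators reserved for this purpose. Identifying characters with their indices, we have $R(I_i)R(J_i)\lesssim2^{(\nu+1)n}$.

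Let $\Theta=T\oplus W$ and $b=|\Theta|/2=n2^n/8$. Every element of $t_i+W$ is uniquely a sum of an element of $I_i$ and an element of $J_i$. Therefore

$$\sum_iS(I_i,J_i)=\sum_{\gamma\in\Theta}\operatorname{Var}\mu(\chi_\gamma)=\mathbb E\sum_{\gamma\in\Theta}\mu(\chi_\gamma)^2-1.$$

The function $\sum_{\gamma\in\Theta}\chi_\gamma$ is nonnegative and equals $|\Theta|$ at the identity. Keeping only the diagonal terms,

$$\sum_{\gamma\in\Theta}\mu(\chi_\gamma)^2\ge|\Theta|\sum_{a=1}^b\pi_a^2\ge2\mu(1)^2 .$$

As $\mathbb E\mu(1)^2\ge1$, some $i$ has $S(I_i,J_i)\ge4/n$. By (5),

$$A\lesssim n\,2^{(\nu+1)n/2}\asymp b\,(b/\log b)^{(\nu-1)/2}.$$

**Unweighted designs for $\nu>3$.** Let $\phi_1=\sqrt3\,\mathbf 1_E$ with $\rho(E)=1/3$, and let the other $\phi_k$ be independent fair signs, independent of $E$. Then (B) holds. If $3\nmid b$, every unweighted batch has $|\mu(\phi_1^2)-1|\ge1/b$. Hence $v_{11}\ge b^{-2}$, and (5) gives $A\lesssim b^2$.

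Together with Appendix D, this proves Theorem 1. ∎

## F Proof of Theorem 2

**Lower bounds.** Given the initial signs, $\mathbb Ea_k(s)=p_s(\lambda_k)a_k(0)$. Keep only the modes with $A\lambda_kt\le1/64$. Lemma 1(b) and (2) show that every stable triple satisfies

$$L(t),\ \overline L(t)\ \gtrsim\ (1+At)^{-\zeta}.\tag{19}$$

With the bounds on $A$ from Appendix E, this proves all lower bounds in the theorem except the one on $\mathcal C(b)$ under (G).

For that bound, (18) implies $\limsup_j2^{-j}S(\{1\},D_j)\gtrsim1/b$. Take a subsequence of $j$ along which $S(\{1\},D_j)\gtrsim2^j/b$, and let $t=\lfloor1/(32A\max_{l\in D_j}\lambda_l)\rfloor$. Truncate the target to $D_j$. By (10), $\mathbf C_s\succeq p_s(\mathbf H)\mathbf C_0p_s(\mathbf H)$. Substituting this back into (10) and keeping only the first mode,

$$2L(t)\ge\lambda_1^2\sum_{s<t}g_{t-s}(\lambda_1)^2\sum_{l\in D_j}v_{1l}\,p_s(\lambda_l)^2a_l(0)^2 .$$

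For large $j$, parts (a) and (b) of Lemma 1 show that the right side is

$$\gtrsim A\cdot\frac{2^j}{b}\cdot2^{-j(\nu\zeta+1)}\asymp\frac Ab\,(At)^{-\zeta}.$$

Combining this with (19),

$$\limsup_{t\to\infty}t^\zeta L(t)\gtrsim A^{-\zeta}(1+A/b).\tag{20}$$

For $\zeta\le1$, the right side is at least $b^{-\zeta}$ for every $A$. For $\zeta>1$ it decreases in $A$, and the restriction $A\lesssim b^{(\nu+1)/2}$ makes it $\gtrsim b^{-\zeta-(\zeta-1)(\nu-1)/2}$.

**Upper bounds.** Under (G), apply (8) to the design of D.2. Take $A=b$ for the last iterate when $\zeta\le1$, and $A\asymp b^{(\nu+1)/2}$ in the other cases. For Gaussian features, apply (8) to the design of D.4 with $A\asymp b^\nu$, for which $\theta'A/b\lesssim1$. This proves parts 1 and 2.

Finally, under (M), the design of D.2 with $A\asymp b(b/\log b)^\sigma\le b^\nu$ gives

$$\overline L(t)\lesssim\big(bt\,(b/\log b)^\sigma\big)^{-\zeta}\qquad\text{for all }t\ge b^{\nu P}.$$

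Choose $b=\lfloor N^{1/(\nu P+2)}\rfloor$ and $t=\lfloor N/(2b)\rfloor$. This proves part 3 with any positive $\varepsilon<\sigma\zeta/(\nu P+2)$. ∎
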